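# Version-Optimal Updating in Multi-Hop IoT Networks with Noisy Instantaneous Feedback and Correlated Versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Version Age of Information (VAoI) counts the versions by which a receiver trails its source. For a line of erasure links with a rate-constrained source and unconstrained relays, Delfani and Pappas proved that a threshold policy minimizes the average VAoI when acknowledgments are error-free and versions are Bernoulli. We remove both assumptions. The outcome of each transmission may be reported, without delay, through any memoryless channel. Versions may follow any stationary process whose history the source observes, provided that the mean rate and the mean wait for the next version are finite. We prove that a threshold on the posterior mean of the VAoI is exactly optimal, and that the threshold depends only on the state of the version process. For finite-state Markov-modulated versions with bounded batches, we determine the optimal VAoI up to an explicit error $O(\psi)$ as the rate budget $\psi$ tends to zero. For Bernoulli versions, explicit policies minimize the whole long-run VAoI distribution at every node in two cases: with error-free feedback, and without feedback when the budget does not exceed the version rate.

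## I. Introduction

An Internet of Things (IoT) device that reports through a chain of relays can usually afford few transmissions. It should spend them when the network lacks new content. The Version Age of Information (VAoI) [2] measures this lack, and it reduces to the Age of Information (AoI) when every slot brings a new version.

Delfani and Pappas [1] solved this scheduling problem for a line of erasure links. Let versions appear independently with probability $p_g$ per slot, let the first link succeed with probability $p_0$, and let $\psi$ be the rate budget of the source. Their main result [1, Thm. 2] is that the average VAoI at the destination is minimized by transmitting whenever the VAoI of the first relay is at least a threshold. The thresholds $\Delta^*_{\mathcal T}-1$ and $\Delta^*_{\mathcal T}$ are mixed so that the update rate equals $\psi$, where

$$\Delta^*_{\mathcal T}=\Big\lceil \frac{p_g}{p_0}\Big(\frac1\psi-1+p_0\Big)\Big\rceil .\tag{1}$$

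This policy needs error-free acknowledgments (ACKs), since the source must know the VAoI of the relay. Its analysis also needs independent version arrivals. In practice, ACKs may be lost, corrupted or never sent, and versions may come in bursts. The problem is then partially observed and need not have a regeneration state. A more valuable transmission also leaves a larger expected lag behind it, so monotonicity of the value function no longer implies a threshold. We show that the threshold theorem nevertheless holds.

### A. Main Contributions

Throughout, feedback is instantaneous and memoryless, and only the source is rate-constrained.

- We prove that a threshold on the posterior mean of the VAoI is optimal among all causal policies. This holds for every such feedback channel and every observed stationary version process with finite mean rate and finite mean wait for the next version (Theorem 1).
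- For finite-state modulation and bounded batches, we find the optimal VAoI up to an explicit $O(\psi)$ error as $\psi\to0$. To this accuracy, the feedback channel matters only through one mean-square error. For i.i.d. bounded batches, we also locate the optimal threshold in a window whose width is independent of $\psi$ (Theorem 2).
- In the model of [1], we strengthen optimality of the mean to optimality of every tail probability at every node. For Bernoulli versions without feedback and $\psi\le p_g$, we give a policy with the same property, its VAoI distribution, and an explicit optimal threshold (Theorem 3).

### B. Related Works

With error-free feedback, thresholds are optimal for rate-constrained AoI [3], for nonlinear AoI costs with a transmission price [4], and for VAoI [1]. For a source without ACKs, [1] analyzes a randomized baseline.

For AoI without feedback, Feng and Yang [5] solved a continuous-time energy-harvesting model. In slotted time, Zhu et al. [6] proved a lower bound that a single source attains when $1/\psi$ is an integer. For imperfect feedback, they proposed a drift-plus-penalty rule based on the conditional expected age. Other policies for delayed or erroneous feedback appear in [7], [8]. Banerjee and Ulukus [9] threshold the conditional expected age and obtain a factor-four guarantee under delayed feedback and an additional sampling constraint. The posterior mean is thus a familiar statistic. The contribution here is its exact optimality, with random and correlated versions. Taking $p_g=1$ in Theorem 3(b) also solves the single-source, generate-at-will, zero-feedback problem of [6] at every rate.

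In estimation, Soleymani et al. [10] derive a threshold-type scheduler under unreliable ACKs for a mean-square error cost. The closest structural result is by Dance and Silander [11], who prove threshold optimality for the deterministic variance recursion of a scalar Kalman filter using mechanical words. Our recursion is random in both its increments and its contractions.

Several tools are borrowed. These are the propagation of a class of value functions [12], nonnegative marginal work [13], occupation measures [14], and the passage from a subsolution to a solution used in weak KAM theory [15]. The schedule in Theorem 3(b) is a regular sequence in the sense of Hajek [16], applied to version indices. Series of the form (10) occur in the study of contracted rotations [17].

## II. System Model and Formulation

Node $0$ is the source, nodes $1,\dots,N$ are relays, and node $N+1$ is the destination. At the start of slot $t$, node $i$ stores version $V_i(t)$, with $V_i(0)=0$.

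*1) Communication Links.* A transmission by node $i$ in slot $t$ succeeds if $h_i(t)=1$, in which case $V_{i+1}(t+1)=V_i(t)$. The $h_i(t)$ are independent Bernoulli variables with parameters $p_i>0$. We write $p=p_0$ and $\bar p=1-p$.

After transmitting in slot $t$, the source observes a feedback symbol $Y(t)$. The pairs $(h_0(t),Y(t))$ are i.i.d., have an arbitrary joint law, and are independent of the other links. Define

$$R(t)=\mathbb P\big(h_0(t)=0\mid Y(t)\big),\qquad e=\mathbb E[R(1-R)].$$

Thus $\mathbb E R=\bar p$, and $e$ is the minimum mean-square error in estimating $h_0$ from $Y$. Error-free feedback means $R\in\{0,1\}$, so $e=0$. No feedback means $R\equiv\bar p$, so $e=p\bar p$.

*2) Update and Version Generation.* We have $V_0(t+1)=V_0(t)+w(t)$ with $w(t)\in\mathbb N_0$. The source observes $V_0(t)$ and a *version state* $z(t)$ in a Polish space $\mathcal Z$. Given the past, the law of $(w(t),z(t+1))$ is a fixed kernel evaluated at $z(t)$. This process is independent of the links and the feedback, and it is stationary with $z(t)\sim\pi$. With $\zeta=\min\{t\ge1:V_0(t)\ge1\}$, we assume

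$$\mu:=\mathbb E\,w(0)<\infty,\qquad \mathbb E\,\zeta<\infty.\tag{A}$$

Every stationary sequence $w$ has this form, with $z(t)=(w(t-1),w(t-2),\dots)$. No mixing condition is imposed. For i.i.d. versions, $\mathcal Z$ is a single point.

*3) Temporal Order of Events.* The source chooses $a(t)\in\{0,1\}$ at the start of slot $t$, where $1$ means transmit. Reception, feedback and version generation are complete by the end of the slot.

### A. Update Policies and ACK Feedback

A policy $\phi$ may use the past versions, the version states so far, past actions, received feedback and private randomness. Relays transmit in every slot, which maximizes each $V_i(t)$ on every sample path. Suppressing versions that are known to be delivered, as in [1], changes no $V_i(t)$, so our results cover that forwarding policy too.

The source can maintain the scalar

$$X(0)=0,\qquad X(t+1)=R(t)^{a(t)}X(t)+w(t),\tag{2}$$

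where $0^0=1$. Let $s:\mathcal Z\to[0,\infty)$ and $\kappa:\mathcal Z\to[0,1]$ be measurable. The *threshold policy* $(s,\kappa)$ transmits if $X(t)>s(z(t))$ and idles if $X(t)<s(z(t))$. At equality it transmits with probability $\kappa(z(t))$.

### B. Metrics: Update Rate and VAoI

The VAoI of node $n$ is $\Delta_n(t)=V_0(t)-V_n(t)$. We set

$$\bar\Delta_n^\phi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Delta_n(t),\qquad \bar\eta^\phi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,a(t).$$

### C. Problem Formulation

For $\psi\in(0,1]$, the problem is

$$\mathcal P:\qquad \min_\phi\ \bar\Delta^\phi_{N+1}\quad\text{subject to}\quad\bar\eta^\phi\le\psi .$$

Let $\bar\Delta_n^*$ be the infimum of $\bar\Delta_n^\phi$ over feasible policies. The VAoI is not truncated.

## III. VAoI Optimization

We first reduce $\mathcal P$ to the control of (2). The second identity below extends [1, Thm. 1].

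**Proposition 1.** *Under every policy, $X(t)$ is the conditional mean of $\Delta_1(t)$ given the information of the source, and*

$$\bar\Delta_n^\phi=\bar\Delta_1^\phi+\mu\sum_{i=1}^{n-1}\frac1{p_i},\qquad 1\le n\le N+1.\tag{3}$$

*Proof.* See Appendix A.

### A. Structure of the Optimal Policy

Let $(w,z')$ denote one step of the version process from state $z$. For a function $f(x,z)$ and a transmission price $\lambda\ge0$, define

$$Sf(x,z)=\mathbb E[f(x+w,z')\mid z],\qquad Pf(x,z)=\mathbb E f(Rx,z),$$

$$Bf=x+\min\{Sf,\ \lambda+PSf\},\qquad Df=Sf-PSf .$$

Action $a$ has transition operator $P^aS$. Thus $B$ is the Bellman operator and $Df$ is the gain from transmitting.

Put $\ell(z)=\mathbb E[\zeta\mid z(0)=z]$ and $K=(1+\lambda)/p$, and let $f'$ denote the right derivative in $x$. Let $\mathcal C$ consist of the measurable $f$ with $f(0,\cdot)\in L^1(\pi)$ such that, for $\pi$-almost every $z$:

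- (C1) $f$ is continuous, nondecreasing and concave in $x\ge0$;
- (C2) $f-Pf$ is nondecreasing in $x$;
- (C3) $f'(x,z)\le\min\{(1+\lambda/x)/p,\ \ell(z)+K\}$ for $x>0$.

The set $\mathcal C$ is convex, and its members satisfy

$$0\le f(x,z)-f(0,z)\le \ell(z)+Kx.\tag{4}$$

**Lemma 1.** *Let $f\in\mathcal C$. Then $Bf\in\mathcal C$, and the functions $Df-S(f-Pf)$, $Df$ and $Bf-PBf-px$ are nondecreasing in $x$.*

*Proof.* See Appendix B.

The next lemma replaces the regeneration that error-free ACKs provide.

**Lemma 2.** *Fix a threshold policy, and let $n_T(x,z)$ be its expected number of transmissions in $T$ slots when started from $(x,z)$. Then $n_T$ is nondecreasing in $x$. If $X_0\ge0$ is integrable and $z_0\sim\pi$, with any joint law, then*

$$\mathbb E\,n_T(X_0,z_0)-\mathbb E\,n_T(0,z_0)=o(T).$$

*Proof.* See Appendix C.

**Theorem 1.** *Consider any instantaneous memoryless feedback channel, any version process of Section II satisfying (A), and any $\psi\in(0,1]$.*

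*(i) Some threshold policy $(s,\kappa)$ with bounded $s$ is optimal for $\mathcal P$. Its update rate equals $\psi$ unless $s\equiv0$.*

*(ii) If the versions are i.i.d., so that $s$ and $\kappa$ are constants, then every threshold policy with update rate $\psi$ is optimal for $\mathcal P$.*

*Proof.* See Appendix D.

Past actions and feedback therefore matter only through $X(t)$. For i.i.d. versions, the threshold is found by matching the rate to the budget. With Bernoulli versions and error-free ACKs we have $X=\Delta_1$, and this matching gives (1).

### B. Analysis of $\bar\Delta_1^*$

Suppose now that $z(t)$ is a finite irreducible chain and $w(t)\le W$. Let $b$ solve the Poisson equation

$$b(z)=\mathbb E[w-\mu+b(z')\mid z],\qquad \min_z b(z)=0,$$

and choose $z^*$ with $b(z^*)=0$. Thus $b(z)$ is the expected surplus of future versions from state $z$, relative to $z^*$. With $H=\min\{t\ge0:z(t)=z^*\}$, define

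$$\bar b=\mathbb E\,b(z(0)),\qquad \sigma^2=\mathrm{Var}\big(w(0)+b(z(1))-b(z(0))\big),$$

$$\omega=W\max_z\sqrt{\mathbb E[(1+H)^2\mid z(0)=z]}.$$

**Theorem 2.** *For a finite irreducible version state and $w\le W$, let*

$$\Lambda(\psi)=\frac{(p+e)\,\mu}{2p^2\psi}+\frac\mu2-\frac{\sigma^2}{2\mu}-\bar b .\tag{5}$$

*Then $\bar\Delta_1^*\ge\Lambda(\psi)$ for every $\psi$. If $\psi\le\pi(z^*)$, then also*

$$\bar\Delta_1^*\le\Lambda(\psi)+\frac{(2-p)\,\omega^2}{2p\mu}\,\psi .\tag{6}$$

*For i.i.d. versions, (6) holds for every $\psi$, with $\bar b=0$, $\sigma^2=\mathrm{Var}(w)$ and $\omega=W$. In that case the threshold of Theorem 1(i) satisfies*

$$\frac{\mu}{p\psi}-\frac Wp\le s\le\frac{\mu}{p\psi}.\tag{7}$$

*Proof.* See Appendix E.

Feedback noise multiplies the leading term by $1+e/p$. This factor ranges from $1$ to $2-p$, the value known for AoI without feedback [5], [6]. Correlation between versions does not affect the leading term.

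## IV. Distribution of the VAoI Under Error-Free and Absent Feedback

Let the versions be Bernoulli with parameter $p_g$. Let $\tau_n$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with parameters $p_1,\dots,p_{n-1}$, so that $\tau_1=0$. Given $\tau_n$, let $M_n$ be binomial with parameters $1+\tau_n$ and $p_g$.

We call a feasible policy *distribution-optimal with residual $L^*$* if the following holds, with $L^*$ independent of $M_n$. Every feasible policy satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(\Delta_n(t)\ge d)\ \ge\ \mathbb P(L^*+M_n\ge d)$$

for all nodes $n\ge1$ and all $d$, and under the given policy these averages converge to the right-hand side.

**Theorem 3.** *Let the versions be Bernoulli with parameter $p_g\in(0,1]$.*

*(a) Suppose that feedback is error-free. Put $s=\Delta^*_{\mathcal T}-1$ and $r=p_g\bar p/(p+p_g\bar p)$. The mixed threshold policy of [1] is distribution-optimal, with*

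$$\mathbb P(L^*\ge d)=\Big(1-\frac{p\psi}{p_g}\min\{d,s\}\Big)\,r^{(d-s)^+},\qquad d\in\mathbb N_0.\tag{8}$$

*(b) Suppose that there is no feedback, $p<1$ and $\beta:=p_g/\psi\ge1$. Consider the policy that sends each of the versions $\lceil\beta\rceil,\lceil2\beta\rceil,\dots$ once, as soon as it is available, and sends nothing else. It is distribution-optimal, with*

$$\mathbb P(L^*\ge d)=\bar p^{\lfloor d/\beta\rfloor}\big(1-p\,\{d/\beta\}\big),\qquad d\in\mathbb N_0,\tag{9}$$

*where $\{\cdot\}$ is the fractional part. Moreover, $\mathcal P$ is solved by the threshold policy with $\kappa=1$ and*

$$s=\sum_{j\ge1}p\,\bar p^{\,j-1}\lfloor j\beta\rfloor .\tag{10}$$

*In both cases, $\bar\Delta_1^*=p_g+\mathbb E L^*$.*

*Proof.* See Appendix F.

## V. Numerical Results

Table I evaluates the formulas at $p_g=0.3$, $p_0=0.7$ and $\psi=0.05$. The randomized baseline of [1] transmits independently with probability $\psi$ and has average VAoI $p_g/(p\psi)$. Values at the other nodes follow from (3).

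**Table I.** Average VAoI at node 1.

| Policy and feedback | $e$ | $\bar\Delta_1$ | Obtained from |
|---|---|---|---|
| Randomized, no feedback | 0.210 | 8.571 | [1] |
| Optimal, no feedback | 0.210 | 5.371 | (9) |
| Optimal, ACKs only, each lost with probability 0.5 | 0.162 | 5.07 to 5.23 | (5), (6) |
| Optimal, feedback bit flipped with probability 0.1 | 0.084 | 4.60 to 4.76 | (5), (6) |
| Optimal, error-free feedback | 0 | 4.109 | (8) |

In this example, about 72% of the gain of the policy of [1] over its baseline can be obtained with no feedback at all.

## VI. Conclusion

The threshold theorem of [1] extends to every instantaneous memoryless feedback channel and every observed stationary version process satisfying (A), once the VAoI is replaced by its posterior mean. In the two Bernoulli cases of Theorem 3, explicit policies minimize the entire long-run distribution. We do not obtain a closed form for the threshold in general, and the analysis does not cover delayed feedback or rate-constrained relays.

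## Appendix A: Proof of Proposition 1

We have $\Delta_1(t+1)=(1-a(t)h_0(t))\Delta_1(t)+w(t)$. Condition on the whole version process, all the $Y(t)$ and the private randomness. This fixes the actions and leaves the $h_0(t)$ independent, with failure probabilities $R(t)$. The conditional mean of $\Delta_1(t)$ therefore obeys (2). Since the source can compute it, the first claim follows by the tower property.

Extend the relay links to negative slots, and put $V_i(t)=0$ for $t\le0$. Node $i+1$ holds what node $i$ held in the last earlier slot with $h_i=1$. Tracing back from node $n$, as in [1], gives

$$V_n(t)=V_1(t-\tau_n).\tag{11}$$

Here $\tau_n$ has the law given in Section IV and depends only on the relay links. Hence

$$\mathbb E\Delta_n(t)=\mathbb E\Delta_1((t-\tau_n)^+)+\mu\,\mathbb E\min\{\tau_n,t\}.$$

Let $A_T=\sum_{t<T}\mathbb E\Delta_1(t)$. The sum of the first term over $t<T$ lies between $\mathbb P(\tau_n\le j)A_{T-j}$ and $A_T$. Dividing by $T$ and letting $T\to\infty$ and then $j\to\infty$ gives (3). ∎

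## Appendix B: Proof of Lemma 1

Statements about $z$ hold $\pi$-almost everywhere. This causes no difficulty when $S$ is applied, because $\pi$ is invariant. By (4) and (A), $U=Sf$ and $PU$ are integrable in $z$. Both satisfy (C1), and hence so does $Bf$.

*Monotonicity.* We have

$$Df-S(f-Pf)=-\mathbb E\big[f(Rx+w,z')-f(Rx+Rw,z')\mid z\big].$$

The bracket is an increment of a concave function over an interval of length $(1-R)w$. The interval moves to the right as $x$ grows, so the left side is nondecreasing. By (C2), $Df$ is then nondecreasing as well.

Writing $Bf=x+U-(Df-\lambda)^+$ gives

$$Bf-PBf-px=\min\{Df,\lambda\}+P(Df-\lambda)^+ .$$

The right side is nondecreasing. In particular, $Bf$ satisfies (C2).

*Condition (C3).* If $w\ge1$, then $f'(x+w,z')\le K$. Also, $\ell(z)=1+\mathbb E[\ell(z')\mathbf 1\{w=0\}\mid z]$. Therefore

$$U'\le\min\{(1+\lambda/x)/p,\ \ell+K-1\}.$$

Since $Df$ is nondecreasing, $(PU)'\le U'$. Thus $(Bf)'\le1+U'\le\ell+K$.

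For the other bound, suppose first that $Df(x,z)\le\lambda$. Concavity gives $Df\ge pxU'$, so $(Bf)'\le1+\lambda/(px)$. If instead $Df(x,z)>\lambda$, then

$$(Bf)'=1+\mathbb E[R\,U'(Rx,z);R>0]\le1+\frac{\bar p}p+\frac\lambda{px}=\frac{1+\lambda/x}{p}.\qquad∎$$

## Appendix C: Proof of Lemma 2

Let $q(x,z)$ be the transmission probability, which is nondecreasing in $x$. With $\Gamma_T=1+PSn_T-Sn_T$,

$$n_{T+1}=(1-q)Sn_T+q(1+PSn_T)=Sn_T+q\Gamma_T .$$

We show by induction, from $n_0=0$, that $n_T$ is nondecreasing and $n_T\le1+Pn_T$. Since $R(x+w)\le Rx+w$, the hypothesis gives

$$Sn_T\le1+SPn_T\le1+PSn_T,$$

so $\Gamma_T\ge0$. Thus $n_{T+1}$ mixes two ordered nondecreasing functions, with a nondecreasing weight on the larger one, and is nondecreasing. The induction is completed by

$$1+Pn_{T+1}-n_{T+1}=(1-q)\Gamma_T+P(q\Gamma_T)\ge0 .$$

It follows that $S^jn_{T-j}\le n_T\le j+(PS)^jn_{T-j}$ for $j\le T$. Let $\tilde X$ follow (2) from $X_0$ with $a\equiv1$. Apply the upper bound at $X_0$ and the lower bound at $0$, using the same version process. As $n_{T-j}$ is nondecreasing with values in $[0,T]$,

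$$0\le\mathbb E\,n_T(X_0,z_0)-\mathbb E\,n_T(0,z_0)\le j+T\,\mathbb P\big(\tilde X(j)>V_0(j)\big).$$

We have $\mathbb E\tilde X(j)\le\mathbb EX_0+\mu/p$. By (A) and stationarity, $V_0(j)\to\infty$ almost surely. The probability therefore tends to zero as $j\to\infty$. ∎

## Appendix D: Proof of Theorem 1

By Proposition 1, it suffices to minimize the average of $\mathbb EX(t)$.

*Step 1: Stationary laws.* Let $\mathcal M$ be the convex set of laws $\nu$ of $(x,z,a)$ that have $z$-marginal $\pi$ and finite $\int x\,d\nu$, and under which $(R^ax+w,z')$ has the law of $(x,z)$. Then $\int(P^aSf-f)\,d\nu=0$ for every $\nu$-integrable $f(x,z)$. Taking $f=x$ gives $p\int ax\,d\nu=\mu$. Since (A) implies $\mu>0$, we have $\int a\,d\nu>0$.

We need the following compactness property. Let the laws $\nu_n$ have $z$-marginal $\pi$ and bounded $\int x\,d\nu_n$, and let $\int(P^aSf-f)\,d\nu_n\to0$ for all bounded continuous $f$. Then a subsequence converges weakly to some $\nu\in\mathcal M$, and along it

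$$\int a\,d\nu=\lim\int a\,d\nu_n,\qquad\int x\,d\nu\le\liminf\int x\,d\nu_n.\tag{12}$$

Tightness gives the limit and (12). To see that $\nu\in\mathcal M$, note that $P^aSf$ is bounded, continuous in $(x,a)$ and measurable in $z$. By the theorems of Lusin and Tietze, it agrees with a continuous function with the same bound on $[0,M]\times\mathcal K\times\{0,1\}$, for some compact $\mathcal K$ with $\pi(\mathcal K)>1-\varepsilon$. The complement of this set has mass at most $\varepsilon+O(1/M)$ under $\nu$ and every $\nu_n$. Hence $\int P^aSf\,d\nu_n\to\int P^aSf\,d\nu$, as required.

This property applies to sequences in $\mathcal M$. By telescoping, it also applies to the time-averaged laws of $(X(t),z(t),a(t))$ under any policies, over horizons tending to infinity. For $y>0$, define

$$\Phi(y)=\inf\Big\{\int x\,d\nu:\ \nu\in\mathcal M,\ \int a\,d\nu\le y\Big\}.$$

Independent randomized transmissions keep $\mathbb EX(t)$ bounded, so $\Phi$ is finite. It is convex and nonincreasing. By compactness, the infimum is attained and $\bar\Delta_1^*\ge\Phi(\psi)$.

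Let $\nu$ attain $\Phi(\psi)$, let $-\lambda\le0$ be a subgradient of $\Phi$ at $\psi$, and put $J=\Phi(\psi)+\lambda\psi$. Then

$$J=\int(x+\lambda a)\,d\nu=\min_{\nu'\in\mathcal M}\int(x+\lambda a)\,d\nu',\qquad\lambda\int a\,d\nu=\lambda\psi.\tag{13}$$

We use this $\lambda$ in $B$ and $\mathcal C$.

*Step 2: A subsolution.* By Lemma 1, $G_n=B^n0\in\mathcal C$. This function is the expected total of $X+\lambda a$ under an optimal $n$-slot policy. Compactness and (13) therefore give

$$\liminf_n\frac1n\int G_n(0,z)\,d\pi\ge J.$$

Put $g_n=G_n-G_n(0,\cdot)$. We have $B(f+k)=Bf+Sk$ when $k$ depends only on $z$, and $Bf(0,\cdot)=Sf(0,\cdot)$. Hence

$$Bg_n=g_{n+1}+Sg_n(0,\cdot),\qquad\int Sg_n(0,z)\,d\pi=\int\big[G_{n+1}(0,z)-G_n(0,z)\big]d\pi .$$

The operator $B$ is concave and $g_n\ge0=g_0$. So $f_n=\frac1n\sum_{k<n}g_k\in\mathcal C$ satisfies

$$Bf_n\ge f_n+Sf_n(0,\cdot),\qquad\liminf_n\int Sf_n(0,z)\,d\pi\ge J.\tag{14}$$

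By (4), the functions $f_n/(\ell+Kx)$ are bounded in $L^2(\exp(-x)\,dx\otimes\pi)$. Weak compactness and Mazur's lemma give convex combinations of ever later $f_n$ that converge almost everywhere. By the common Lipschitz bound in (C3), for almost every $z$ they converge at every $x$.

Membership in $\mathcal C$ and the first inequality of (14) are preserved by convex combinations and by these dominated limits. The limit $f\in\mathcal C$ and the function $c=Sf(0,\cdot)$ thus satisfy

$$Bf\ge f+c,\qquad \int c\,d\pi\ge J.$$

*Step 3: A solution.* Put $u_0=f$ and $u_{n+1}=Bu_n-c$. These functions lie in $\mathcal C$, and they increase with $n$ because $B$ is monotone. Since $Bu_n\le x+\lambda a+P^aSu_n$, (13) gives

$$\int u_{n+1}\,d\nu\le\int u_n\,d\nu+J-\int c\,d\pi\le\int u_n\,d\nu .$$

Hence $\int u_n(0,z)\,d\pi\le\int f\,d\nu<\infty$. By (4) and monotone convergence, $u_n$ increases to some $u\in\mathcal C$ with $Bu=u+c$.

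*Step 4: The threshold.* By Lemma 1, $u-Pu-px$ is nondecreasing, and hence so is $Du-px$. Also, $Du$ is continuous in $x$ and $Du(0,z)=0$. The equation $Du(x,z)=\lambda$ therefore has a unique root $s(z)\in[0,\lambda/p]$, which is measurable in $z$. We set $s=0$ on the exceptional null set.

The equation $Bu=u+c$ can be written as

$$x+\lambda a+P^aSu-u-c=(1-a)(Du-\lambda)^++a(\lambda-Du)^+ .\tag{15}$$

The left side has $\nu$-integral $J-\int c\,d\pi\le0$, and the right side is nonnegative. So $\int c\,d\pi=J$, and the right side vanishes $\nu$-almost surely. That is, under $\nu$ we have $a=1$ when $x>s(z)$ and $a=0$ when $x<s(z)$.

Let $\kappa(z)$ be a version of $\nu(a=1\mid x,z)$ evaluated at $x=s(z)$. Then $\nu$ is stationary for the threshold policy $(s,\kappa)$. By Lemma 2, the rate of this policy from $X(0)=0$ converges to $\int a\,d\nu\le\psi$.

Under this policy the right side of (15) is zero. Summing over time gives

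$$\sum_{t<T}\mathbb E[X(t)+\lambda a(t)]=TJ+\mathbb E\,u(0,z(0))-\mathbb E\,u(X(T),z(T))\le TJ,$$

because $u$ is nondecreasing and $z(T)\sim\pi$. By (13), the average VAoI at node 1 is at most $J-\lambda\psi=\Phi(\psi)$. The policy is therefore optimal, and $\bar\Delta_1^*=\Phi(\psi)$. Its rate is $\psi$ if $\lambda>0$, and $s\equiv0$ if $\lambda=0$. This proves (i).

*Step 5: Proof of (ii).* Fix constants $(s,\kappa)$ with update rate $\psi$. Monotonicity of $n_T$ makes $n_T(0)$ superadditive, so this rate is a limit.

Put $u_0=0$ and $u_{n+1}=Bu_n-Bu_n(0)$, where step $n$ uses the price $\lambda_n=Du_n(s)$. Each $u_n$ is Lipschitz and satisfies (C1) and (C2), since those parts of Appendix B hold for any nonnegative price. As $Du_n$ is nondecreasing, the first term of the minimum is active on $[0,s]$ and the second on $[s,\infty)$. Thus

$$u_{n+1}'(x)=1+\mathbb E[R^au_n'(R^ax+w)],\qquad a=\mathbf 1\{x\ge s\}.$$

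Consequently, $u_n'(x)=\mathbb E\sum_{t<n}\prod_{j<t}R(j)^{a(j)}$ under the policy $(s,1)$ started at $x$. This increases with $n$. From any state, the mean number of slots up to and including the next transmission is at most $1+\lceil s\rceil\mathbb E\zeta$. Each transmission multiplies the product by an independent factor of mean $\bar p$. Hence $u_n'\le(1+\lceil s\rceil\mathbb E\zeta)/p$.

It follows that $u_n$ converges to a Lipschitz nondecreasing $u$, with $Du$ nondecreasing. It satisfies $Bu=u+c$ for a constant $c$ at the price $\lambda=Du(s)$. So (15) holds, and its right side vanishes under $(s,\kappa)$. As in Step 4, this policy has average VAoI at most $c-\lambda\psi$ at node 1. Integrating (15) against a minimizer for $\Phi(\psi)$ gives $c-\lambda\psi\le\Phi(\psi)$. ∎

## Appendix E: Proof of Theorem 2

Put $\gamma=p+e$, so that $\mathbb ER^2=1-\gamma$ and $\mathbb E(1-R)^2=p-e$. Put $c_0=\mu/2-\sigma^2/(2\mu)-\bar b$.

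*An identity.* Consider a policy with $\sup_t\mathbb EX(t)^2<\infty$. Let $\langle\cdot\rangle$ denote limits of time-averaged expectations, along a sequence of horizons on which all the averages below converge. Taking means in (2) gives $\langle aX\rangle=\mu/p$.

The variable $Q=X+b(z)$ moves in one slot to $Q-a(1-R)X+\xi$, where $\xi=w+b(z')-b(z)$. The increment $\xi$ is independent of $R$ and has conditional mean $\mu$. The mean drift of $Q^2$ is therefore

$$\mathbb E\big[-\gamma aX^2-2p\,aXb+2\mu(X+b-p\,aX)\big]+\mu^2+\sigma^2 .$$

Its time average is zero, so

$$\langle X\rangle=c_0+\frac\gamma{2\mu}\langle aX^2\rangle+\frac p\mu\langle aXb\rangle .\tag{16}$$

*Lower bound.* Under the policy of Theorem 1, $X(t+1)\le R(t)X(t)+\max_zs(z)+W$, so the second moments are bounded. The Cauchy–Schwarz inequality gives $\langle aX^2\rangle\ge\mu^2/(p^2\psi)$. Since $b\ge0$, (16) yields $\bar\Delta_1^*\ge\Lambda(\psi)$.

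*Overshoot.* Fix a number $s\ge0$. Consider a policy that transmits only when $z=z^*$ and $X\ge s$, and always does so when $z=z^*$ and $X>s$. Let $t_k$ be its $k$th transmission slot, and let $O_k=X(t_k)-s\ge0$.

Take the first slot after $t_k$ in which $X>s$ or a transmission occurs. In that slot, $X\le s+R(t_k)O_k+W$. The next transmission takes place at the first visit to $z^*$ from that slot on, say $H_k\ge0$ slots later. Hence

$$O_{k+1}\le R(t_k)O_k+W(1+H_k).$$

By the strong Markov property, conditionally on the history up to the action at $t_k$,

$$\mathbb E[O_{k+1}\mid\cdot]\le\bar pO_k+\omega,\qquad\mathbb E[O_{k+1}^2\mid\cdot]\le(1-\gamma)O_k^2+2\bar p\,\omega O_k+\omega^2 .$$

Likewise, $\mathbb EO_1^2\le\omega^2$. Summing over all $k$ with $t_k<T$ and telescoping gives

$$\langle a(X-s)\rangle\le\frac\omega p\langle a\rangle,\qquad\gamma\langle a(X-s)^2\rangle\le\frac{2-p}p\,\omega^2\langle a\rangle .\tag{17}$$

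*Upper bound.* Let $\phi_s$ transmit exactly when $z=z^*$ and $X\ge s$. Under $\phi_0$, the time since the last delivery has a uniformly geometric tail, so $\mathbb EX(t)^2$ is bounded. By induction on $t$, the state under $\phi_s$ exceeds that under $\phi_0$ by at most $s$. So (16) applies to $\phi_s$, with $\langle aXb\rangle=0$.

Write $\eta_s=\langle a\rangle$ and $C=(2-p)\omega^2/(2p\mu)$. We have $\langle aX^2\rangle=\langle a(X-s)^2\rangle+2s\mu/p-s^2\eta_s$. Then (12), (16) and (17) give

$$\Phi(\eta_s)\le c_0+\frac\gamma{2\mu}\Big(\frac{2s\mu}p-s^2\eta_s\Big)+C\eta_s .\tag{18}$$

Now $\eta_0=\pi(z^*)\ge\psi$ and $\eta_s\le\mu/(ps)$, so $s_0=\sup\{s:\eta_s\ge\psi\}$ is finite. Choose $s',s''\to s_0$ with $\eta_{s'}\ge\psi>\eta_{s''}$. Average (18) at $s'$ and $s''$ with weights that make the mean rate $\psi$. Convexity of $\Phi$ gives, in the limit,

$$\Phi(\psi)\le c_0+\frac\gamma{2\mu}\Big(\frac{2s_0\mu}p-s_0^2\psi\Big)+C\psi\le\Lambda(\psi)+C\psi .$$

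*Threshold.* For i.i.d. versions, (17) applies to the policy of Theorem 1 with $\omega=W$. Thus $s\langle a\rangle\le\mu/p\le(s+W/p)\langle a\rangle$. Since $\langle a\rangle\le\psi$, with equality when $s>0$, (7) follows. ∎

## Appendix F: Proof of Theorem 3

Let $L(t)=(1-a(t)h_0(t))\Delta_1(t)=V_0(t)-V_1(t+1)$, and put $F_T(d)=\frac1T\sum_{t<T}\mathbb P(L(t)\ge d)$. On the event $\tau_n=j<t$, (11) gives

$$\Delta_n(t)=L(t-j-1)+\big[V_0(t)-V_0(t-j-1)\big].$$

The bracket is binomial with parameters $j+1$ and $p_g$, and it is independent of $L(t-j-1)$. By Fatou's lemma and dominated convergence, it suffices to prove two facts for each $d\ge1$. Every feasible policy must have $\liminf_T F_T(d)\ge\mathbb P(L^*\ge d)$, and the stated policy must have $F_T(d)\to\mathbb P(L^*\ge d)$.

*Part (a).* Split time into blocks that begin at slot $0$ and at each successful transmission. Within a block, $L$ starts at $0$ and grows by the $w(t)$. The event $\{L(t)=k,\ w(t)=1\}$ thus occurs at most once per block. It occurs exactly once if the delivery that starts the next block is made with $\Delta_1\ge k+1$. Hence

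$$p_g\sum_{t<T}\mathbb P(L(t)=k)\le1+p\sum_{t<T}\mathbb E\,a(t).$$

Summing over $k<d$ gives, for every feasible policy,

$$F_T(d)\ge1-d\,p\psi/p_g-o(1).\tag{19}$$

The mixed threshold policy has rate $\psi$ and transmits only when $\Delta_1\ge s$. For this policy, (19) is therefore an asymptotic equality when $d\le s$.

Next, an erasure leaves the lag unchanged whatever the action. So

$$\mathbb P(L(t+1)\ge d)\ge\bar p\big[(1-p_g)\mathbb P(L(t)\ge d)+p_g\mathbb P(L(t)\ge d-1)\big].\tag{20}$$

Averaging over time gives $F_T(d)\ge rF_T(d-1)-o(1)$. The mixed threshold policy always transmits when $\Delta_1>s$, so it satisfies (20) with equality for $d>s$. Using (19) for $d\le s$ and (20) for $d>s$ proves (8).

Since $L(0)=0$, equality in (20) also gives $F_T(d)\le rF_T(d-1)$ for $d>s$. This uniform geometric bound implies convergence of the means, so $\bar\Delta_1^*=p_g+\mathbb EL^*$.

*Part (b).* Fix $d\ge1$. Let $K_v$ be the number of transmissions that carry one of the versions $v-d,\dots,v-1$. In the slot that generates version $v$, we have $L\ge d$ exactly when $v>d$ and all these transmissions fail. Without feedback, the actions and versions are independent of $h_0$. Since $w(t)$ is also independent of $L(t)$,

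$$p_gT\,F_T(d)=\mathbb E\sum_{d<v\le V_0(T)}\bar p^{\,K_v}.\tag{21}$$

Let $j=\lfloor d/\beta\rfloor$. Convexity of $k\mapsto\bar p^{\,k}$ on the integers gives the first inequality below. The second holds because each transmission is counted at most $d$ times:

$$\bar p^{\,K_v}\ge\bar p^{\,j}\big(1-p(K_v-j)\big),\qquad\sum_{d<v\le V_0(T)}K_v\le d\sum_{t<T}a(t).\tag{22}$$

Substituting in (21) gives $\liminf_T F_T(d)\ge\bar p^{\,j}(1-p(d/\beta-j))$, which is the right side of (9).

The stated policy has rate $p_g/\beta=\psi$. Under it, $K_v$ counts the multiples of $\beta$ in $(v-d-1,v-1]$, so $K_v\in\{j,j+1\}$. The first inequality in (22) is then an equality, and the second is tight up to a term bounded in $T$. This proves (9). Also $F_T(d)\le\bar p^{\lfloor d/\beta\rfloor}$ by (21), so the means converge.

It remains to verify (10). Put $k_n=\lceil n\beta\rceil$ for $n\in\mathbb Z$, and

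$$x_n=\sum_{j\ge1}p\,\bar p^{\,j-1}(k_n-k_{n-j}).$$

Then $x_0=s$ and $x_{n+1}=\bar p\,x_n+k_{n+1}-k_n$, where $k_{n+1}-k_n\ge1$. With $\theta_n=k_n-n\beta\in[0,1)$, we have $k_n-k_{n-j}=\lfloor j\beta+\theta_n\rfloor$. This equals $\lfloor j\beta\rfloor$ or $\lfloor j\beta\rfloor+1$. The smaller value occurs for some $j$, because $\inf_{j\ge1}\{j\beta\}=0$. All the weights are positive, so $s\le x_n<s+1$.

Start the threshold policy $(s,1)$ from $X(0)=s$. After it sends version $k_n$ in state $x_n$, its state is $\bar p\,x_n+V_0(t)-k_n$. This stays at most $x_{n+1}-1<s$ until version $k_{n+1}$ appears, and then equals $x_{n+1}\ge s$. The policy therefore sends exactly the versions $k_0,k_1,\dots$, at rate $\psi$. By Lemma 2 its rate from $X(0)=0$ is also $\psi$, and by Theorem 1(ii) it solves $\mathcal P$. ∎
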